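\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Model-Free Policy Iteration for Co-safe LTL Planning With Polynomially Many Improvements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the number of policy improvements needed to maximize the probability of a co-safe linear temporal logic (sc-LTL) objective in a finite Markov decision process with unknown transitions. Xuan and Wang proved finite termination when action values are exact, but their greedy rule can need exponentially many improvements. We give a deterministic rule that is told only which actions improve the current policy, switches only to such actions, and reaches an optimal policy after $O(mn^4\log(m/n))$ improvements. Here $n$ counts the states with a choice and $m$ their state-action pairs. Earlier bounds for such rules are exponential, or subexponential with randomization. A sample-based version needs neither exact values nor a known action gap, and it retains a polynomial bound with high probability. The rule uses polynomial space but is not known to be computable in polynomial time. With exact action values, a second rule runs in polynomial time and evaluates $n+1$ policies, which is optimal for deterministic algorithms.
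\end{abstract}

\begin{IEEEkeywords}
Markov decision processes, Policy iteration, Reachability analysis, Reinforcement learning.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{lanning} for a co-safe linear temporal logic (sc-LTL) task~\cite{kupferman} in a Markov decision process (MDP) amounts to maximizing a reachability probability in a product MDP~\cite{baier}. Policy iteration suits this problem when the dynamics are unknown, since each step evaluates one policy and replaces it by a better one. Xuan and Wang~\cite{xuan} showed how to carry out the undiscounted evaluation from samples by clamping the states of value zero. Their Theorem~1 states that, if the action values used for improvement are exact, greedy policy iteration stops at an optimal policy after finitely many improvements. Their proof bounds the number of improvements by the number of policies.

For the greedy rule, an exponential bound is unavoidable~\cite{fearnley,zhong}, even for reachability objectives~\cite{christ}. Other rules have therefore been studied, many of which read only the set of improving actions. On general MDPs, the known bounds for deterministic rules are exponential in the number $n$ of states~\cite{mansour,batch,gupta}, for example $O(1.6479^n)$ with two actions per state~\cite{batch}. The randomized rule Random-Facet needs $e^{O(\sqrt n)}$ expected steps in that case~\cite{kalai,msw,gaertner}. Polynomial bounds are known for a fixed discount factor~\cite{ye} and for deterministic transitions~\cite{post}, whereas broad families of rules with little memory have superpolynomial lower bounds~\cite{disser}. Linear programming, including the strongly polynomial algorithms announced in 2026 (see~\cite{lp} and the work of OpenAI discussed there), takes the transition probabilities as input.

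Exactness is a second obstacle, because finitely many samples do not determine an action value. Convergence to optimal reachability from samples has been proved for model-based learners~\cite{le,palasamudram}, and for Q-learning when there are no nonterminal end components~\cite{chang}. These guarantees do not include monotone improvement or a polynomial bound on the number of policy changes.

This paper strengthens Theorem~1 of~\cite{xuan} by changing the rule that selects among improving actions. With $m$ state-action pairs, $O(mn^4\log(m/n))$ improvements suffice, and the rule needs to know only which actions are improving (Theorem~\ref{thm:main}). We know of no earlier polynomial bound with this information, even for randomized rules. We then remove exactness altogether. From samples alone, the policy almost surely settles at an optimal one, and under the separation condition already assumed in~\cite{xuan} it does so, with high probability, after polynomially many strict improvements (Theorem~\ref{thm:samples}). These bounds count improvements, and the selection rule itself takes exponential time. Under the exact-value hypothesis of~\cite{xuan}, a polynomial-time rule needs only $n+1$ evaluations (Theorem~\ref{thm:values}).

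Our rule takes a vote among all patterns of improving actions that are consistent with past observations. Voting, and the use of small inconsistent sets to find an informative query, come from exact learning~\cite{littlestone,hegedus,hellerstein}. Halving over sign patterns of polynomials appears in~\cite{grigoriev,koiran}, and our count of the patterns adapts the argument of~\cite{foniok} for linear complementarity problems. That realizability can make a sink easier to find was shown in~\cite{weber} for a special family of cube orientations. Policy iteration, however, cannot query an arbitrary policy, since it may move only through improving actions. The new step is Lemma~\ref{lem:probe}: an informative policy can always be reached by at most $n$ switches that the vote predicts to be improving.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation. We assume that the product with the automaton of the sc-LTL formula has been formed~\cite{baier}, so the objective is reachability.

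\begin{definition}
An MDP is a tuple $\mathcal M=(S,A,T,Z)$ with a finite state set $S$, finite nonempty action sets $A(s)$, transition distributions $T(\cdot|s,a)$, and a target set $Z\subseteq S$. A policy $\pi$ selects one action $\pi(s)\in A(s)$ at each state.
\end{definition}

Let $\tau_Z$ be the hitting time of $Z$, and put
\[
V^\pi(s):=\mathbb P^\pi_s(\tau_Z<\infty),\quad
Q^\pi(s,a):=\sum_{s'}T(s'|s,a)V^\pi(s').
\]
We use two standard facts~\cite[Ch.~10]{baier}. First, $V^\pi$ is the least nonnegative function $v$ with $v=1$ on $Z$ and $v(s)\ge\sum_{s'}T(s'|s,\pi(s))v(s')$ off $Z$. Second, some policy maximizes the reachability probability at all states simultaneously, also among randomized history-dependent strategies. Such a policy is called \emph{optimal}, and one can be computed in polynomial time from a rational model.

Let $X$ be the set of \emph{decision states}, that is, states outside $Z$ with at least two actions. Let $B:=\{(s,a):s\in X,\ a\in A(s)\}$ and
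\[
n:=|X|\ge1,\qquad m:=|B|,\qquad d:=m(n+1).
\]
We identify a policy with the set of $n$ pairs in $B$ that it selects. The set $\Pi$ of policies satisfies $2^n\le|\Pi|\le(m/n)^n$. For $b=(s,a)\in B$, the policy $\pi[b]$ is obtained from $\pi$ by \emph{switching} state $s$ to action $a$.

\begin{definition}
The advantage of $b=(s,a)$ under $\pi$ is $\Delta^\pi(b):=Q^\pi(b)-V^\pi(s)$. The improving set of $\pi$ is
\[
I(\pi):=\{b\in B:\Delta^\pi(b)>0\}.
\]
The function $I:\Pi\to2^B$ is the improvement map of $\mathcal M$.
\end{definition}

Note that $I(\pi)\cap\pi=\emptyset$.

We will also observe the process only on a subset $D\subseteq X$. Fix the actions outside $D$. After pair $b$ is played, let $P_D(x|b)$ be the probability that the next visit to $D\cup Z$ is at $x\in D$, and let $r_D(b)$ be the probability that it is in $Z$. For every policy $\sigma$ that uses the fixed actions outside $D$, the Markov property gives
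\begin{equation}\label{eq:reduced}
Q^\sigma(b)=r_D(b)+\sum_{x\in D}P_D(x|b)V^\sigma(x),\qquad b\in B.
\end{equation}
Let $U:=\{x\in D:V^\sigma(x)>0\}$. Since $Z$ is reachable under $\sigma$ from every state of $U$, the matrix with entries $P_D(x'|x,\sigma(x))$, $x,x'\in U$, has spectral radius less than one. Thus $V^\sigma|_U$ is the unique solution of
\begin{equation}\label{eq:clamped}
v(x)=r_D(x,\sigma(x))+\sum_{x'\in U}P_D(x'|x,\sigma(x))\,v(x')
\end{equation}
for $x\in U$. This is the clamped Bellman equation of~\cite{xuan}, reduced to $D$.

\section{Motivation}\label{sec:motivation}

This section explains why we work with improving sets and what makes them hard to use. Exact action values carry a great deal of information. By \eqref{eq:reduced}, $n+1$ affinely independent value vectors determine the transition probabilities between decision states, a fact exploited in Theorem~\ref{thm:values}. Samples never supply exact values. They do supply the exact improving set once the estimation error is small compared with the least positive advantage. The learner cannot know when that point has been reached, as the following standard example shows.

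\begin{example}\label{ex:tie}
One state has two actions, which reach $Z$ with probabilities $1/2$ and $1/2+\kappa$ and otherwise enter a trap. Suppose that a sample-based algorithm halts almost surely when $\kappa=0$. For some $N$, it then returns one particular action within $N$ samples with probability at least $0.45$. This probability is continuous in $\kappa$. For a small $\kappa$ whose sign makes that action the worse one, the algorithm errs with probability at least $0.4$.
\end{example}

Without exact values or a known gap, the appropriate goal is therefore that the policy stops changing at an optimum.

A short sequence of improvements always exists. Every nonoptimal policy has an improving pair that belongs to a fixed optimal policy (Lemma~\ref{lem:basic}), so $n$ switches suffice. The difficulty is that the improving set does not say which pair this is. One could guess an MDP consistent with the observations and move toward its optimum, but a failed attempt may rule out very few other candidates. A failed majority prediction rules out many. However, the majority predictions at different policies need not come from one MDP, so the existence of a short sequence has to be proved for them separately.

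\section{Methodology}\label{sec:method}

This section describes how improving sets are estimated, how switches are selected, and how the estimation threshold is adapted. The guarantees are proved in Sec.~\ref{sec:analysis}.

\subsection{Model-Free Estimation of Improving Sets}

Fix parameters $\gamma,\varepsilon,p\in(0,1)$ and let $L:=\lceil\ln(2/\varepsilon)/(1-\gamma)\rceil$. Suppose that the $t$th call to the evaluation routine concerns a policy $\pi$ and a threshold $\delta\in(0,1)$. Set
\[
H:=tL\Big\lceil\frac2\varepsilon\ln\frac8\delta\Big\rceil,\qquad
N:=\Big\lceil\frac{32}{\delta^2}\ln\frac{4mt^2}{p}\Big\rceil .
\]
For each $b\in B$, simulate $N$ independent paths that play $b$ and then follow $\pi$ for $H$ steps. Let $\widehat Q(b)$ be the fraction that visit $Z$. The routine returns the \emph{report}
\begin{equation}\label{eq:report}
R:=\{(s,a)\in B:\widehat Q(s,a)>\widehat Q(s,\pi(s))+3\delta/2\}.
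\end{equation}
The report is \emph{valid} if
\begin{equation}\label{eq:valid}
\{b:\Delta^\pi(b)>2\delta\}\subseteq R\subseteq\{b:\Delta^\pi(b)>\delta\},
\end{equation}
and \emph{correct} if $R=I(\pi)$. Only $R$ is passed to the switching rule.

\subsection{Policy Iteration From Improving Sets}

Let $\mathcal H$ be the set of improvement maps of all MDPs with decision states $X$ and pairs $B$. This finite set does not depend on the unknown transitions. The algorithm keeps the subset $\mathcal C\subseteq\mathcal H$ of maps that agree with all reports so far.

\begin{definition}\label{def:probe}
Let $\emptyset\ne\mathcal C\subseteq\mathcal H$. A policy $\sigma$ is settled if more than a fraction $n/(n+1)$ of the maps in $\mathcal C$ take a common value at $\sigma$. This value is the prediction $J(\sigma)$.

A route from $\pi$ is a sequence $\pi=\sigma_0,\dots,\sigma_\ell$, $\ell\ge0$, such that for each $i<\ell$ the policy $\sigma_i$ is settled and $\sigma_{i+1}=\sigma_i[b_i]$ with $b_i\in J(\sigma_i)$, and no state is switched twice. A route is a probe if $\sigma_\ell$ is unsettled or $J(\sigma_\ell)=\emptyset$.
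\end{definition}

Every route has $\ell\le n$. Each \emph{round} of Algorithm~\ref{alg:vote} follows a probe until it ends or a prediction fails. The predictions are held fixed during the round.

\begin{algorithm}[t]
\footnotesize
\caption{Policy Iteration From Improving Sets}
\label{alg:vote}
\begin{algorithmic}[1]
\REQUIRE Initial policy $\pi$; a routine that returns reports
\STATE Obtain a report $R$ for $\pi$; set $\mathcal C\leftarrow\{h\in\mathcal H:h(\pi)=R\}$
\WHILE{$R\ne\emptyset$ and $\mathcal C\ne\emptyset$}
  \STATE Define $J$ from $\mathcal C$; take the first probe $\sigma_0,\dots,\sigma_\ell$ from $\pi$ in a fixed order
  \FOR{$i=1,\dots,\ell$}
    \STATE Set $\pi\leftarrow\sigma_i$ and obtain a report $R$ for $\pi$
    \STATE $\mathcal C\leftarrow\{h\in\mathcal C:h(\pi)=R\}$
    \STATE \textbf{if} $i<\ell$ and $R\ne J(\sigma_i)$ \textbf{then} leave the for loop
  \ENDFOR
\ENDWHILE
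\RETURN $\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Policy Iteration Without a Known Gap}

A valid report can miss a pair whose advantage is small. Algorithm~\ref{alg:audit} therefore works in \emph{phases}. Each phase runs Algorithm~\ref{alg:vote} and then \emph{audits} its reports on the simulator at finer thresholds, leaving the current policy unchanged. A new phase starts only if the audit finds a discrepancy. The integer $C$ depends only on $X$ and $B$ and is given by Lemma~\ref{lem:scales}.

\begin{algorithm}[t]
\footnotesize
\caption{Sample-Based Policy Iteration}
\label{alg:audit}
\begin{algorithmic}[1]
\REQUIRE Simulator; initial policy $\pi$; parameters $\gamma,\varepsilon,p$
\STATE $\delta_1\leftarrow1/(2C)$
\FOR{$j=1,2,\dots$}
  \STATE Update $\pi$ by a new run of Algorithm~\ref{alg:vote}, using \eqref{eq:report} with threshold $\delta_j$; record all its reports
  \STATE $\eta\leftarrow\delta_j$
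  \REPEAT
    \STATE $\eta\leftarrow\eta/2$
    \STATE Obtain a report with threshold $\eta$ for each policy visited in this run
  \UNTIL{some new report differs from a recorded report for the same policy}
  \STATE $\delta_{j+1}\leftarrow\eta^C/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}

This section first treats evaluation, and then bounds the number of improvements with correct reports, with sampled reports, and with exact action values. Of the conditions in~\cite{xuan}, we use only the following one, and only where stated.
\begin{itemize}
\item (PE2) For all $\pi$ and $s$ with $V^\pi(s)>0$, the discounted value $\mathbb E^\pi_s[\gamma^{\tau_Z}\mathbf 1\{\tau_Z<\infty\}]$ exceeds $\varepsilon$.
\end{itemize}
This condition gives no lower bound on positive advantages. It holds with one $\varepsilon$ for all small $\kappa$ in Example~\ref{ex:tie}.

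\subsection{Validity of Sample-Based Reports}

\begin{lemma}\label{lem:reports}
Let the policies and thresholds be chosen adaptively. Almost surely, only finitely many reports \eqref{eq:report} are invalid. Under \textup{(PE2)}, all reports are valid with probability at least $1-p$.
\end{lemma}

\begin{proof}
Assume (PE2). If $V^\pi(s)>0$, then $\varepsilon<\mathbb P^\pi_s(\tau_Z\le L)+\gamma^L$. Since $\gamma^L\le\varepsilon/2$, we get $\mathbb P^\pi_s(\tau_Z\le L)\ge\varepsilon/2$. A path that reaches $Z$ almost surely visits only states of positive value before doing so. The Markov property at times $0,L,2L,\dots$ therefore gives, for every $s$,
\begin{equation}\label{eq:tail}
\mathbb P^\pi_s(jL<\tau_Z<\infty)\le(1-\varepsilon/2)^j .
\end{equation}
Hence the bias of each $\widehat Q(b)$ is at most $\delta/8$. By Hoeffding's inequality, conditionally on the past, some $\widehat Q(b)$ differs from its mean by more than $\delta/8$ with probability at most $2me^{-N\delta^2/32}\le p/(2t^2)$. Otherwise all errors are at most $\delta/4$, which implies \eqref{eq:valid}. Summing over $t$ proves the second claim.

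Since $\Pi$ is finite, every MDP satisfies (PE2) with some possibly smaller $\varepsilon$. By \eqref{eq:tail}, there are $c,\lambda>0$ such that the bias is at most $ce^{-\lambda H}\le c(\delta/8)^{\lambda t}$. For all large $t$ this is at most $\delta/8$, uniformly in $\delta\in(0,1)$. The Borel--Cantelli lemma gives the first claim.
\end{proof}

\subsection{Convergence of Policy Iteration}

We first collect the properties shared by all improvement maps. Part (i) below is the single-switch form of~\cite[Lemma~3]{xuan}. For $G\subseteq B$, call a policy $\rho\subseteq G$ a \emph{sink} of $G$ if $I(\rho)\cap G=\emptyset$.

\begin{lemma}\label{lem:basic}
The following hold in every MDP.
\begin{enumerate}
\item[(i)] If $b=(s,a)\in I(\pi)$, then $V^{\pi[b]}\ge V^\pi$, with strict inequality at $s$.
\item[(ii)] If $\rho\cap I(\sigma)=\emptyset$, then $V^\rho\le V^\sigma$. In particular, $\sigma$ is optimal if $I(\sigma)=\emptyset$.
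\item[(iii)] Every $G\subseteq B$ that contains a policy has a sink. If $\sigma\subseteq G$ and $I(\sigma)\cap G\ne\emptyset$, then every sink of $G$ meets $I(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\sigma:=\pi[b]$ and $u:=V^\pi-V^\sigma$. For $x\notin Z$ we have $u(x)\le\sum_{x'}T(x'|x,\sigma(x))u(x')$, with strict inequality at $x=s$. Suppose that $\max u>0$. The set where the maximum is attained then avoids $Z$ and $s$ and is closed under $\sigma$. It is thus closed under $\pi$, so $V^\pi=0$ on it, contradicting $u>0$ there. Hence $V^\sigma\ge V^\pi$, and $V^\sigma(s)=Q^\sigma(b)\ge Q^\pi(b)>V^\pi(s)$.

(ii) The hypothesis says that $V^\sigma(x)\ge\sum_{x'}T(x'|x,\rho(x))V^\sigma(x')$ off $Z$. The minimality of $V^\rho$ gives the claim.

(iii) By (i), improving switches within $G$ never repeat a policy, so they end at a sink. Let $\rho$ be any sink of $G$. By (ii), $V^\sigma\le V^\rho$. If $\rho\cap I(\sigma)=\emptyset$, then also $V^\rho\le V^\sigma$. Equal values give $I(\sigma)=I(\rho)$, and so $I(\sigma)\cap G=\emptyset$.
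\end{proof}

Next we count improvement maps. We use the following consequence of Warren's theorem~\cite{warren,goldberg}: if $M\ge d$, then $M$ real polynomials of degree at most $q$ in $d$ variables take at most $(8eqM/d)^d$ sign vectors in $\{-,0,+\}^M$.

\begin{lemma}\label{lem:count}
$|\mathcal H|\le(16e|\Pi|)^d$.
\end{lemma}

\begin{proof}
Take $D=X$ in \eqref{eq:reduced}, and let $\theta\in\mathbb R^d$ list the numbers $P_X(x|b)$ and $r_X(b)$. For a policy $\pi$, let $U$ be its set of decision states of positive value. Solving \eqref{eq:clamped} by Cramer's rule and substituting in \eqref{eq:reduced} gives
\begin{equation}\label{eq:rational}
\Delta^\pi(b)=f_{\pi,U,b}(\theta)/g_{\pi,U}(\theta).
\end{equation}
Here $f_{\pi,U,b}$ and $g_{\pi,U}$ are integer polynomials of degree at most $n+1$ that depend only on their indices. The denominator is the determinant of the system \eqref{eq:clamped}, or $1$ if $U=\emptyset$. It is positive at $\theta$ because the spectral radius is less than one.

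Fix one of the at most $2^d$ zero patterns of $\theta$. It determines $U$ for every $\pi$. The improvement map is then determined by the signs of $m|\Pi|\ge d$ numerators. These take at most $(8e(n+1)m|\Pi|/d)^d=(8e|\Pi|)^d$ sign vectors.
\end{proof}

The next lemma shows that line 3 of Algorithm~\ref{alg:vote} can always be executed. Its proof looks at the pairs whose removal changes the optimum, as is customary for LP-type problems~\cite{msw,sampling}.

\begin{lemma}\label{lem:probe}
For every nonempty $\mathcal C\subseteq\mathcal H$ and every policy $\pi$, there is a probe from $\pi$.
\end{lemma}

\begin{proof}
The prediction at a settled policy is contradicted by less than a fraction $1/(n+1)$ of $\mathcal C$. A union bound gives the following property.
\begin{itemize}
\item[($*$)] For any set of at most $n+1$ settled policies, there is one MDP whose improvement map equals $J$ at all of them.
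\end{itemize}
In particular, $J(\sigma)\cap\sigma=\emptyset$ for every settled $\sigma$.

Let $\Gamma$ be the set of endpoints of routes from $\pi$. If some member of $\Gamma$ is unsettled, we have a probe. Assume that all are settled. We prove by induction on $|G|$ that
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{if }\pi\subseteq G\subseteq B,\text{ then some }\sigma\in\Gamma\text{ satisfies}\\
\sigma\subseteq G\quad\text{and}\quad J(\sigma)\cap G=\emptyset .
\end{gathered}
\end{equation}
The case $G=B$ then gives a probe.

For $G=\pi$, take $\sigma=\pi$. Now let $G\ne\pi$. For each $b\in G\setminus\pi$, let $\sigma_b\in\Gamma$ be a policy given by \eqref{eq:claim} for $G\setminus\{b\}$. If $b\notin J(\sigma_b)$ for some $b$, then $\sigma_b$ also serves for $G$. We may therefore assume that
\[
J(\sigma_b)\cap G=\{b\}\qquad\text{for all }b\in G\setminus\pi .
\]
By Lemma~\ref{lem:basic}(iii), in any MDP with $I(\sigma_b)=J(\sigma_b)$, every sink of $G$ contains $b$. We use this fact twice.

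First, let $b,b'\in G\setminus\pi$ be distinct, and apply ($*$) to $\sigma_b$ and $\sigma_{b'}$. In the resulting MDP, a sink of $G$ contains both $b$ and $b'$. Since a sink is a policy, these pairs belong to different states. Hence $|G\setminus\pi|\le n$, and exactly one policy $\rho\subseteq G$ contains all of $G\setminus\pi$.

Now start at $\pi$ and, as long as the current policy $\sigma$ has $J(\sigma)\cap\rho\ne\emptyset$, switch to a pair in this intersection. Such a pair is not in $\sigma$, whereas every state switched earlier already plays its action in $\rho$. So no state is switched twice, and the sequence is a route. It ends at some $\sigma\in\Gamma$ with $\sigma\subseteq G$ and $J(\sigma)\cap\rho=\emptyset$.

Second, apply ($*$) to this $\sigma$ together with all the $\sigma_b$, which is at most $n+1$ policies. In the resulting MDP, a sink of $G$ exists and contains all of $G\setminus\pi$, so it equals $\rho$. This sink does not meet $I(\sigma)=J(\sigma)$. By Lemma~\ref{lem:basic}(iii), $J(\sigma)\cap G=\emptyset$, which proves \eqref{eq:claim}.
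\end{proof}

We now combine the count with the existence of probes. Define
\[
K:=n\bigl(1+m(n+1)^2\ln(16e|\Pi|)\bigr).
\]

\begin{theorem}\label{thm:main}
Whatever reports it receives, Algorithm~\ref{alg:vote} terminates after at most $K=O(mn^4\log(m/n))$ switches and $K+1$ reports. If all reports are correct, every switch is a strict policy improvement and the returned policy is optimal.
\end{theorem}

\begin{proof}
At the start of a round, all maps in $\mathcal C$ take the value $R\ne\emptyset$ at $\pi$. So $\pi$ is settled with $J(\pi)=R$, and the probe given by Lemma~\ref{lem:probe} has $1\le\ell\le n$. The switch from $\sigma_i$ to $\sigma_{i+1}$ is made only if the report at $\sigma_i$ equals $J(\sigma_i)$. Hence every switch uses a pair in the latest report.

Consider a round after which the algorithm continues. Let $\sigma_i$ be its last policy and $R\ne\emptyset$ its last report. If $\sigma_i$ was unsettled, at most a fraction $n/(n+1)$ of the maps present at the start of the round take the value $R$ at $\sigma_i$. If $\sigma_i$ was settled, then $R\ne J(\sigma_i)$, either by line 7 or because $i=\ell$ and $J(\sigma_\ell)=\emptyset$. The fraction is then less than $1/(n+1)$. In both cases $|\mathcal C|$ is multiplied by at most $n/(n+1)$ and remains positive.

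There are thus at most $(n+1)\ln|\mathcal H|$ such rounds, followed by at most one more. Each has at most $n$ switches, so Lemma~\ref{lem:count} gives the bound $K$. Its order follows from $|\Pi|\le(m/n)^n$ and $m\ge2n$.

If the reports are correct, every switch is a strict improvement by Lemma~\ref{lem:basic}(i). Moreover, $\mathcal C$ always contains the true map. The algorithm therefore stops with $I(\pi)=\emptyset$, and $\pi$ is optimal by Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{remark}
The hypotheses of~\cite[Thm.~1]{xuan} provide correct reports, since they provide $Q^\pi$ itself. Finitely many samples also suffice. If (PE2) holds and $2\delta$ is below every positive advantage, then all reports \eqref{eq:report} are correct with probability at least $1-p$ by Lemma~\ref{lem:reports}. The total number of samples is polynomial in $m$, $1/\delta$, $1/\varepsilon$, $1/(1-\gamma)$, and $\ln(1/p)$.

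Theorem~\ref{thm:main} also covers discounted MDPs with any discount factor $\beta<1$. Normalize the rewards $c(b)$ to $[0,1]$. Let pair $b$ make its original transition with probability $\beta$, enter a target with probability $(1-\beta)c(b)$, and enter a trap otherwise. This multiplies all values by $1-\beta$ and preserves the improving sets.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:vote} needs to store only its history and the current probe. The sign vectors taken by $M$ integer polynomials of degree at most $q$ in $d$ variables can be enumerated in workspace polynomial in $d$, $\log(Mq)$, and the logarithm of the coefficient length~\cite{koiran}. Applying this to all $f_{\pi,U,b}$ and the linear constraints on $\theta$ regenerates $\mathcal H$ on demand. A probe can thus be found in space polynomial in $m$, though this procedure takes exponential time. The algorithm is model-free in that it estimates no transition probability. We do not claim memory linear in $m$.
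\end{remark}

Clarkson's reweighting method~\cite{clarkson}, with the sampling argument of~\cite{sampling}, makes the dependence on $m$ logarithmic.

\begin{corollary}\label{cor:random}
Given correct reports, a randomized rule reaches an optimal policy after $O(n^7\log(2n)\log m)$ switches in expectation, each a strict improvement.
\end{corollary}

\begin{proof}
Give each pair weight one. In each stage, draw $r=2n^2$ pairs independently in proportion to their weights, and let $G$ consist of these pairs and the current policy $\pi$. Run Algorithm~\ref{alg:vote} from $\pi$ on the MDP restricted to $G$. It reaches a sink $\pi'$ of $G$ in $O(n^6\log(2n))$ switches. Stop if $I(\pi')=\emptyset$. Otherwise double the weights on $I(\pi')$ and continue from $\pi'$.

By Lemma~\ref{lem:basic}(ii), all sinks of a set have the same value, and hence the same improving set. Consider $r+1$ draws. Call a draw violating if it improves the sinks of the set formed by $\pi$ and the other $r$ draws. A violating draw differs from all other draws. By Lemma~\ref{lem:basic}(iii), it belongs to every sink of the set formed by $\pi$ and all $r+1$ draws. So at most $n$ draws are violating. By symmetry, the expected fraction of the weight on $I(\pi')$ is at most $n/(r+1)<1/(2n)$.

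The expected total weight after $t$ stages, frozen once the rule stops, is therefore at most $me^{t/(2n)}$. A fixed sink of $B$ meets every nonempty $I(\pi')$, so after $t$ unsuccessful stages one of its pairs has weight at least $2^{t/n}$. By Markov's inequality, this has probability at most $m(\sqrt e/2)^{t/n}$. The expected number of stages is $O(n\log m)$.
\end{proof}

\subsection{Convergence of Sample-Based Policy Iteration}

An MDP has exponentially many advantages, and they can be arbitrarily small. Since they depend on only $d$ parameters, however, they cannot occupy more than $d$ widely separated scales. The next lemma is a finite form of the classical bound on the rank of a valuation by the transcendence degree.

\begin{lemma}\label{lem:scales}
There is an integer $C\ge2$, computable from $X$ and $B$, such that no MDP has positive advantages $\alpha_1,\dots,\alpha_{d+1}$, taken under any policies, with
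\begin{equation}\label{eq:scales}
\alpha_1\le1/C,\qquad\alpha_{j+1}\le\alpha_j^C\quad(1\le j\le d).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rational}, each advantage is the value of one of finitely many rational functions of $d$ variables, at a point where its denominator is nonzero. Any $d+1$ of these functions, with repetitions allowed, are algebraically dependent over $\mathbb Q$. For each ordered tuple, fix a nonzero integer polynomial $F(y_1,\dots,y_{d+1})$ that vanishes identically on it. One is found by linear algebra, trying increasing degrees. Let $q$ bound the total degrees of these polynomials, and let $W$ bound their sums of absolute coefficients. Put $C:=1+\max\{q,W\}$.

Suppose that \eqref{eq:scales} holds. The corresponding $F$ satisfies $F(\alpha)=0$. Let $y^u$ be the monomial of $F$ for which $(u_{d+1},\dots,u_1)$ is lexicographically least. For another monomial $y^v$ of $F$, let $j$ be the largest index with $v_j\ne u_j$, so that $v_j>u_j$. If $j=1$, then $\alpha^v/\alpha^u\le\alpha_1\le1/C$. If $j>1$, then
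\[
\alpha^v/\alpha^u\le\alpha_j/\alpha_{j-1}^{q}\le\alpha_{j-1}^{C-q}\le1/C .
\]
Hence $|F(\alpha)|\ge\alpha^u(1-W/C)>0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:samples}
On every finite MDP, with probability one, Algorithm~\ref{alg:audit} changes its policy finitely many times and its last policy is optimal. Under \textup{(PE2)}, with probability at least $1-p$, every change is a strict improvement and the number of changes is at most
\[
(d+1)K=O(m^2n^5\log(m/n)).
\]
\end{theorem}

\begin{proof}
Call a phase clean if its audit ends and all its reports, including those of the audit, are valid. Consider a clean phase $j$ whose audit ends at threshold $\eta\le\delta_j/2$. Let $R$ and $R'$ be the recorded and new reports that differ, for a policy $\sigma$. By \eqref{eq:valid},
\[
R\subseteq\{b:\Delta^\sigma(b)>\delta_j\}\subseteq\{b:\Delta^\sigma(b)>2\eta\}\subseteq R'.
\]
So some pair lies in $R'\setminus R$, and its advantage $\alpha_j$ satisfies $\eta<\alpha_j\le2\delta_j\le1/C$. If phase $j+1$ is also clean, then $\alpha_{j+1}\le2\delta_{j+1}=\eta^C<\alpha_j^C$. By Lemma~\ref{lem:scales}, there cannot be $d+1$ consecutive clean phases.

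By Lemma~\ref{lem:reports}, almost surely only finitely many reports are invalid. On this event there is a last phase. Its run of Algorithm~\ref{alg:vote} terminates by Theorem~\ref{thm:main}, so its audit continues forever. Eventually the audit's reports are valid and $2\eta$ is below every positive advantage, so these reports are correct. They agree with the recorded reports, which were therefore correct as well. By Theorem~\ref{thm:main}, the last policy is optimal.

Under (PE2), all reports are valid with probability at least $1-p$. Every phase except the last is then clean, so there are at most $d+1$ phases, each with at most $K$ switches. Each switch uses a pair from a valid report and is a strict improvement by Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{remark}
The last audit never ends, and Example~\ref{ex:tie} shows that halting cannot be required. The number of samples drawn before the last improvement is finite but can be very large. Theorem~\ref{thm:samples} makes no claim of sample efficiency.
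\end{remark}

\subsection{Polynomial Time With Exact Action Values}

We return to the hypothesis of~\cite[Thm.~1]{xuan}, under which an evaluation returns $Q^\pi$ exactly. Voting can then be replaced by interpolation in \eqref{eq:reduced}. The resulting rule stores $O(mn)$ numbers, from which it recovers a reduced model.

\begin{theorem}\label{thm:values}
Suppose that evaluating $\pi$ returns $Q^\pi$. There is a deterministic rule that terminates at an optimal policy after at most $n(n+3)/2$ switches, each a strict improvement, and evaluates at most $n+1$ of the policies it visits. For rational $T$, its running time apart from the evaluations is polynomial in the encoding length of the MDP.
\end{theorem}

\begin{proof}
After evaluating $\pi_0,\dots,\pi_j$, the rule holds a set $D$ of $j$ decision states with three properties:
\begin{itemize}
\item all the $\pi_i$ agree with $\pi_0$ outside $D$;
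\item $V^{\pi_j}>0$ on $D$;
\item the $j+1$ vectors $V^{\pi_i}|_D$ are affinely independent.
\end{itemize}
Initially $j=0$ and $D=\emptyset$.

Since $V^{\pi_i}(x)=Q^{\pi_i}(x,\pi_i(x))$ is known, \eqref{eq:reduced} determines $r_D$ and $P_D$. The rule can thus compute $Q^\sigma$ for every $\sigma$ that agrees with $\pi_0$ outside $D$, as well as a policy $\rho$ that is optimal among these. From $\pi_j$ it switches to improving pairs of $\rho$ while there are any. After at most $j$ switches it reaches a policy $\sigma$ with $V^\sigma\ge V^\rho$, by Lemma~\ref{lem:basic}(ii). By Lemma~\ref{lem:basic}(i), $\sigma$ has no improving pair at a state of $D$. If $I(\sigma)=\emptyset$, the rule stops. Otherwise it picks $b=(s,a)\in I(\sigma)$, evaluates $\pi_{j+1}:=\sigma[b]$, and replaces $D$ by $D':=D\cup\{s\}$.

The first property is preserved by construction, and the second by Lemma~\ref{lem:basic}(i). Suppose that the third fails. Then $V^{\pi_{j+1}}=\sum_{i\le j}\lambda_iV^{\pi_i}$ on $D'$ with $\sum_i\lambda_i=1$. Applying \eqref{eq:reduced} first with $D'$ and then with $D$ gives, for all $b'\in B$,
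\begin{align}
Q^{\pi_{j+1}}(b')&=\sum\nolimits_{i\le j}\lambda_iQ^{\pi_i}(b')\notag\\
&=r_D(b')+\sum\nolimits_{x\in D}P_D(x|b')V^{\pi_{j+1}}(x).\label{eq:interp}
\end{align}
On $D$ we have $\pi_{j+1}=\sigma$ and $V^\sigma>0$. Uniqueness in \eqref{eq:clamped} thus yields $V^{\pi_{j+1}}=V^\sigma$ on $D$, and the right side of \eqref{eq:interp} equals $Q^\sigma(b')$. For $b'=(s,\pi_0(s))$ we obtain
\[
V^{\pi_{j+1}}(s)=\sum\nolimits_{i\le j}\lambda_iQ^{\pi_i}(b')=Q^\sigma(b')=V^\sigma(s),
\]
contradicting Lemma~\ref{lem:basic}(i).

Since $|D|\le n$, there are at most $n+1$ evaluations and $n+\sum_{j=0}^nj=n(n+3)/2$ switches. The computation consists of polynomially many linear systems and reachability problems, whose data have polynomial encoding length by Cramer's rule.
\end{proof}

\section{Case Study}\label{sec:case}

We compare the upper bounds with lower bounds on two corridors, which we analyze exactly. Both have decision states $1,\dots,n$ with $k$ actions each, a target state $0$, and an absorbing trap. The task is to eventually reach state $0$. Any probability not specified below leads to the trap.

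The first corridor shows that the dependence on $k$ is optimal up to a logarithmic factor in Theorem~\ref{thm:main}, and up to a constant factor in Corollary~\ref{cor:random}, when $n$ is fixed.

\begin{proposition}\label{prop:signs}
Let $k\ge2$. Consider rules that see only the improving sets of the policies they visit and switch any number of states to improving pairs at each step. In the worst case, a deterministic rule needs at least $n(k-1)$ improvements, and a randomized rule needs at least $n\sum_{j=1}^{k-1}1/j$ in expectation.
\end{proposition}

\begin{proof}
Let $c_i:=1-k^{-i}$. At state $i$, the initial action reaches the target with probability $c_i$. The other actions move to state $i-1$ with probabilities $1-jk^{-i-1}$, $j=0,\dots,k-2$, assigned by a hidden permutation. All of these exceed $c_i$, and all but the best are at most $c_{i+1}$.

Until states $1,\dots,i-1$ all use their best actions, state $i-1$ has value at most $c_i$, so state $i$ cannot leave its initial action. Afterwards state $i-1$ has value one, and the improving actions at $i$ are those with a larger probability than the current one. The states are thus optimized one after another.

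The reports reveal nothing about the order among the currently improving actions. Against a deterministic rule, an adversary makes each chosen action the worst of them, which forces $k-1$ improvements per state. If the permutations are independent and uniform, the rank of each chosen action among the improving ones is uniform. The expected number of improvements per state is then $\sum_{j=1}^{k-1}1/j$.
\end{proof}

The second corridor shows that the number of evaluations in Theorem~\ref{thm:values} cannot be reduced.

\begin{proposition}\label{prop:values}
Let $k\ge3$. A deterministic algorithm that accesses the MDP only by querying $Q^\pi$ for policies $\pi\in\Pi$ of its choice needs at least $n+1$ queries in the worst case to find an optimal policy.
\end{proposition}

\begin{proof}
Each state $i<n$ has one special action, which moves to $i-1$ surely. State $n$ has two special actions, both moving to $n-1$ with probability $1/2$. Exactly one of the two otherwise stays at $n$, and it is the unique optimal action there.

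At the $i$th query, $i\le n$, an adversary chooses the special actions of state $i$ to differ from the action played there by the queried policy. That policy has value zero at all states $i,\dots,n$. The answer therefore depends neither on later choices nor on which special action of state $n$ has the loop. After at most $n$ queries, both placements of the loop remain possible.
\end{proof}

\section{Conclusion}

Policy iteration for sc-LTL planning can reach an optimal policy in polynomially many strict improvements while observing only which actions are improving. Under (PE2), a polynomial bound persists with high probability when these observations come from samples and no action gap is known. With exact action values, $n+1$ evaluations suffice in polynomial time, and deterministic algorithms cannot do with fewer. Two questions remain open: the optimal power of $n$ in Theorem~\ref{thm:main}, and whether a rule that sees only improving sets can attain a polynomial bound in polynomial time.

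\begin{thebibliography}{99}
\footnotesize

\bibitem{kupferman} O. Kupferman and M. Y. Vardi, ``Model checking of safety properties,'' \emph{Form. Methods Syst. Des.}, vol.~19, no.~3, 2001.

\bibitem{baier} C. Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{xuan} Z. Xuan and Y. Wang, ``Exact model-free policy iteration for co-safe LTL planning,'' \emph{IEEE Control Syst. Lett.}, 2026, arXiv:2608.05047.

\bibitem{fearnley} J. Fearnley, ``Exponential lower bounds for policy iteration,'' in \emph{Proc. ICALP}, 2010.

\bibitem{zhong} H. Zhong and Y. Ye, ``Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy,'' 2026, arXiv:2609.40147.

\bibitem{christ} M. Christ and M. Yannakakis, ``The smoothed complexity of policy iteration for Markov decision processes,'' in \emph{Proc. STOC}, 2023.

\bibitem{mansour} Y. Mansour and S. Singh, ``On the complexity of policy iteration,'' in \emph{Proc. UAI}, 1999.

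\bibitem{batch} S. Kalyanakrishnan, U. Mall, and R. Goyal, ``Batch-switching policy iteration,'' in \emph{Proc. IJCAI}, 2016.

\bibitem{gupta} A. Gupta and S. Kalyanakrishnan, ``Improved strong worst-case upper bounds for MDP planning,'' in \emph{Proc. IJCAI}, 2017.

\bibitem{kalai} G. Kalai, ``A subexponential randomized simplex algorithm,'' in \emph{Proc. STOC}, 1992.

\bibitem{msw} J. Matou\v{s}ek, M. Sharir, and E. Welzl, ``A subexponential bound for linear programming,'' \emph{Algorithmica}, vol.~16, 1996.

\bibitem{gaertner} B. G\"artner, ``The Random-Facet simplex algorithm on combinatorial cubes,'' \emph{Random Struct. Algorithms}, vol.~20, no.~3, 2002.

\bibitem{ye} Y. Ye, ``The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate,'' \emph{Math. Oper. Res.}, vol.~36, no.~4, 2011.

\bibitem{post} I. Post and Y. Ye, ``The simplex method is strongly polynomial for deterministic Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~40, no.~4, 2015.

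\bibitem{disser} Y. Disser, G. Loho, M. Maat, and N. Mosis, ``Lower bounds for ranking-based pivot rules,'' preprint, 2025.

\bibitem{lp} ``Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations,'' 2026, arXiv:2612.15390.

\bibitem{le} X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich, and L. Ong, ``Reinforcement learning with LTL and $\omega$-regular objectives via optimality-preserving translation to average rewards,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{palasamudram} A. Palasamudram, J. Svoboda, S. Bansal, and K. Chatterjee, ``Reinforcement learning for reachability: Guaranteeing asymptotic optimality,'' 2026, arXiv:2605.24740.

\bibitem{chang} L.-C. Chang and S. Bansal, ``Q-learning for reachability in MEC-free MDPs,'' 2026, arXiv:2610.01781.

\bibitem{littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol.~2, 1988.

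\bibitem{hegedus} T. Heged\H{u}s, ``Generalized teaching dimensions and the query complexity of learning,'' in \emph{Proc. COLT}, 1995.

\bibitem{hellerstein} L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, ``How many queries are needed to learn?'' \emph{J. ACM}, vol.~43, no.~5, 1996.

\bibitem{grigoriev} D. Grigoriev, ``Topological complexity of the range searching,'' \emph{J. Complexity}, vol.~16, 2000.

\bibitem{koiran} P. Koiran and S. Perifel, ``VPSPACE and a transfer theorem over the reals,'' \emph{Comput. Complexity}, vol.~18, 2009.

\bibitem{foniok} J. Foniok, B. G\"artner, L. Klaus, and M. Sprecher, ``Counting unique-sink orientations,'' \emph{Discrete Appl. Math.}, vol.~163, 2014.

\bibitem{weber} S. Weber and J. Widmer, ``Realizability makes a difference: A complexity gap for sink-finding in USOs,'' in \emph{Proc. WADS}, 2023.

\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.

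\bibitem{goldberg} P. W. Goldberg and M. R. Jerrum, ``Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers,'' \emph{Mach. Learn.}, vol.~18, 1995.

\bibitem{sampling} B. G\"artner and E. Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.

\bibitem{clarkson} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol.~42, no.~2, 1995.

\end{thebibliography}

\end{document}
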